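# The Value of Pooling in Multi-Market Hydro Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hydropower producer can sell reserves *collectively*, choosing the delivering plants after each activation, or *individually*, tying every bid to one plant. Schindler et al. (2021) proved that both earn the same if end-of-day reservoir levels are fixed a day ahead. We determine what pooling is worth without this information restriction. For given prices and activation statistics, the worst-case ratio of the two expected revenues, over all cascades and horizons, is the reciprocal of the value of a linear program that covers one day and contains no hydrological data. With $H$ hours per day and $L$ reserve products activated in merit order, the sharp bound on the ratio is $1+HL$. For cascades without confluences or bifurcations it is $H$, and these are exactly the topologies on which hourly bidding makes pooling worthless.

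## 1. Introduction

Water that backs a reserve bid is consumed only if the bid is activated, and otherwise it can be offered again. A producer with several plants can also choose which water to consume. It may serve the first activation of a day from a reservoir that is about to overflow, and keep a scarce reservoir as a rarely used backup. This choice disappears if market rules or ownership tie each bid to a particular plant.

Schindler et al. (2021) study bidding on spot and reserve markets for cascades of arbitrary topology. They gain tractability by fixing the end-of-day reservoir levels one day ahead. As a by-product, they find that collective and individual bidding then have the same value (their Theorems 1 and 3 and Proposition 9). However, the restriction writes off the water saved when reserves are not activated, so it no longer matters where that water is saved.

This paper asks how far apart the two values can be without the restriction, and for which cascades they still coincide. We make three contributions.

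1. We show that the worst-case ratio of collective to individual revenues is determined exactly by a one-day linear program. Every solution of this program converts a collective policy into an individual one, and the resulting guarantee is tight for a river shaped like the scenario tree of one day.
2. We evaluate the ratio in several regimes. Under merit-order activation, its supremum is $1+HL$. If the information restriction can cost a factor $S$, pooling can be worth a factor $(1+o(1))H\ln S/\ln\ln S$, and no more.
3. For merit-order activation and hourly bidding, we prove that pooling is worthless for all data if and only if the cascade is unbranched. With day-ahead bidding, the sharp bound for unbranched cascades is $H$.

We retain the physical model of Schindler et al. (2021), including unlimited spillage, and their assumption of independent activations. We allow any number of reserve products, but simplify the information structure in three ways. All capacity bids are accepted. Activations are the only information that arrives during a day. Prices and inflows have finitely many scenarios, with arbitrary serial dependence. Our ratios are worst cases and do not predict the gain at a particular site.

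Aasgård et al. (2019) survey multi-market hydropower bidding. Sioshansi (2015) optimizes the offers of cascaded units in a market that ignores watershed constraints. Riddervold et al. (2021) study internal balancing in a hydro and wind portfolio, and Gade et al. (2023) evaluate the ratio of coalition profits to individual profits for flexible loads. These studies are computational. Li et al. (2021) analyze a different gap, between causal and clairvoyant dispatch. The closest guarantee for our question is that of Schindler et al. (2021), and we know of none without their restriction.

Our proofs draw on several known ideas. Averaging an adaptive policy into a static one underlies the bounds of Bertsimas et al. (2011). Replacing an input by a correlated surrogate with the same distribution is a device from mechanism design (Hartline and Lucier 2010), and our dynamic version is a causal coupling in the sense of Backhoff et al. (2017). Section 5 uses the ironing procedure of Myerson (1981) and lattice arguments (Topkis 1998) familiar from serial inventory systems (Huh and Janakiraman 2010). Archibald et al. (2001) give earlier structural results on multi-reservoir policies.

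Section 2 states the two bidding models. Section 3 derives the linear program, Section 4 evaluates it, and Section 5 examines the role of the topology. All proofs are in the appendix.

**Notation.** We write $\mathbf 1$ for the all-ones vector, $\mathbf e_\ell$ for a unit vector and $\mathbb I\{\cdot\}$ for an indicator. The history of a process is $\rho_{[t]}=(\rho_1,\dots,\rho_t)$. Relations between random variables hold almost surely.

## 2. Bidding Models

The horizon consists of $D$ days with $H$ hours each. We index the hours by $t=1,\dots,T=DH$ and denote by $\Downarrow(t)$ the last hour of the day before hour $t$. The case $H=1$ describes a market in which bids are placed hour by hour.

The cascade is a directed acyclic graph whose nodes are reservoirs. Its unique sink is a river of unlimited capacity, from which no water can be pumped. In hour $t$, arc $a$ carries a generation flow $g\in[0,\overline g_{t,a}]$, a pumping flow $p\in[0,\overline p_{t,a}]$ and a spill $z\ge0$. Its net flow is $f=g-p+z$, and its net energy production is $\eta_{t,a}g-\zeta_{t,a}p$, where $0\le\eta_{t,a}<\zeta_{t,a}$.

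We measure production relative to the state in which the pump runs at full power, and call $\eta_{t,a}g+\zeta_{t,a}(\overline p_{t,a}-p)$ the *output* of the arc. Spillage is free, so a net flow $f\ge-\overline p_{t,a}$ is compatible with exactly the outputs between $0$ and
$$h_{t,a}(f)=\zeta_{t,a}\overline p_{t,a}+\min\{\zeta_{t,a}f,\ \eta_{t,a}f,\ \eta_{t,a}\overline g_{t,a}\}.$$
This function is non-negative, non-decreasing and concave.

The prices and natural inflows of day $d$ form a random vector $\xi_d$. It is revealed after day $d-1$ and before the bids for day $d$ are placed. Every reservoir other than the river has a given initial level and finite, possibly time-dependent, lower and upper bounds. We denote by $\mathcal W(\xi)$ the polytope of net flow trajectories that satisfy $f_t\ge-\overline p_t$ and respect these bounds. We assume that some non-anticipative flow policy lies in $\mathcal W(\xi)$.

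The producer sells products $\ell=0,\dots,L$, where product $0$ is spot energy. A bid $b_t\in\mathbb R_+^{L+1}$ earns the expected revenue $\pi_t^\top b_t$ and requires the output $\rho_t^\top b_t$. The activation vector $\rho_t\in\{1\}\times[0,1]^L$ is revealed in hour $t$. The activation vectors are independent of each other and of $\xi$, and their supports contain $\mathbf 1$. We set $q_t=\mathbb E[\rho_t]$. A product with a negative price is never sold, so we may assume that $\pi_t\ge0$.

This format covers the spot, reserve-up and reserve-down bids $(s,u,v)$ of Schindler et al. (2021). In their notation, and without the time index, set
$$b=\big(s-\overline\rho^{\rm v}v+\zeta^\top\overline p,\ \overline\rho^{\rm v}v,\ \overline\rho^{\rm u}u\big),\quad 
\rho=\Big(1,\ 1-\frac{\rho^{\rm v}}{\overline\rho^{\rm v}},\ \frac{\rho^{\rm u}}{\overline\rho^{\rm u}}\Big),\quad 
\pi=\Big(\tilde\pi^{\rm s},\ \tilde\pi^{\rm s}+\frac{\tilde\pi^{\rm v}}{\overline\rho^{\rm v}},\ \frac{\tilde\pi^{\rm u}}{\overline\rho^{\rm u}}\Big).$$
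The requirement $b_0\ge0$ is the valid inequality of their Proposition 4. Larger values of $L$ represent bids at several price levels. Our revenues differ from theirs by the constant cost of running all pumps, which vanishes if there are none. All ratios below use our normalization.

The *collective* bidding problem is
$$V_{\rm C}=\sup\Big\{\mathbb E\sum_t\pi_t^\top b_t\ :\ f\in\mathcal W(\xi),\ \ b_t\ge0,\ \ \rho_t^\top b_t\le\sum_ah_{t,a}(f_{t,a})\ \ \forall t\Big\},\tag{C}$$
and the *individual* bidding problem is
$$V_{\rm I}=\sup\Big\{\mathbb E\sum_{t,a}\pi_t^\top b_{t,a}\ :\ f\in\mathcal W(\xi),\ \ b_{t,a}\ge0,\ \ \rho_t^\top b_{t,a}\le h_{t,a}(f_{t,a})\ \ \forall t,a\Big\}.\tag{I}$$
For hour $t$ of day $d$, the bids may depend on $(\xi_{[d]},\rho_{[\Downarrow(t)]})$ and the flows on $(\xi_{[d]},\rho_{[t]})$. Both problems thus manage the water centrally. They differ only in whether one plant may deliver on the bid of another.

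The information restriction of Schindler et al. (2021) leads to a model in which the net flows are planned for full activation and do not react to $\rho$. Let $V_{\rm R}$ be the value of (C) when $f$ depends on $\xi$ only. It is then optimal for every arc to sell $h_{t,a}(f_{t,a})$ as the product with the highest price. These bids are individual, so $V_{\rm R}\le V_{\rm I}\le V_{\rm C}$.

## 3. Reduction to a One-Day Linear Program

A *market* $\mathcal M$ consists of price vectors $\pi_1,\dots,\pi_H$, not all zero, and the distributions of $\rho_1,\dots,\rho_H$. Its *value of pooling* is
$$\Gamma(\mathcal M)=\sup V_{\rm C}/V_{\rm I}.$$
The supremum ranges over all cascades, inflows and horizons with $V_{\rm I}>0$ in which every day has the market $\mathcal M$.

For deterministic arguments $(x,y)$, define the convex function $\Phi_t(x,y)=\mathbb E[\max\{y,\rho_t^\top x\}]$. We associate with $\mathcal M$ the following problem (P). Its decisions $x_t\in\mathbb R_+^{L+1}$ and $y_t\in\mathbb R_+$ are functions of $\rho_{[t]}$, and $y_0=1$.
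$$\begin{aligned}\gamma^\star=\sup\quad&\gamma\\ 
\text{s.t.}\quad&\mathbb E\big[\max\{y_t,\mathbf 1^\top x_t\}\,\big|\,\rho_{[t-1]}\big]\le y_{t-1}&&\forall t\le H&&\text{(P1)}\\
&\Phi_t(x_t,y_t)\le1&&\forall t\le H&&\text{(P2)}\\
&\mathbb E\big[(\pi_t^\top x_t)\,\rho_t\big]\ge\gamma\,\pi_t&&\forall t\le H&&\text{(P3)}\end{aligned}$$
With epigraphical variables, (P) is a linear program, and it is finite if the activations have finite support. Constraint (P2) implies $y_t\le1$ and $q_t^\top x_t\le1$, so $\gamma^\star<\infty$. The choice $x_t=\mathbf 1/(L+1)$, $y_t=1$ shows that $\gamma^\star>0$.

To interpret (P), imagine one copy of a collective policy for every *fictitious* activation history. The individual bidder operates a weighted average of these copies, with weights that respond to the real activations. It sells $x_{t,\ell}$ times the output of a copy as product $\ell$, and it guarantees the copy a weight of at least $y_t$. Constraint (P1) ensures that the weights promised to the continuations of a history are available. Constraint (P2) ensures that no history is overrepresented on average. Constraint (P3) recovers the fraction $\gamma$ of every price.

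**Proposition 1.** *If $\gamma\ge0$ is attainable in (P) for the prices and activations of every day and every scenario, then $V_{\rm I}\ge\gamma V_{\rm C}$.*

This conversion uses no knowledge of the cascade. Even so, no method has a better guarantee.

**Proposition 2.** *For every market, there are instances in which $V_{\rm I}/V_{\rm C}$ is arbitrarily close to $\gamma^\star$. They have no pumps and no inflows, and every reservoir has a single outlet.*

Together, the two propositions give our main result.

**Theorem 1.** *Every market satisfies $\Gamma(\mathcal M)=1/\gamma^\star$.*

The size of (P) is exponential in $H$. However, its stages are linked only through the scalar $y_t$, which can be discretized.

**Proposition 3.** *If the activations have finite supports and $1/\epsilon\in\mathbb N$, then there is a linear program with optimal value in $[(1-\epsilon)\gamma^\star,\gamma^\star]$ whose size is polynomial in $H$, $L$, $1/\epsilon$ and the sizes of the hourly supports.*

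## 4. Explicit Values of Pooling

The ratio $\pi_{t,\ell}/q_{t,\ell}$ is the revenue of a product per unit of energy actually delivered. We define the *spread* of a market as
$$S=\max_{t,\ell}\ \frac{\pi_{t,\ell}}{q_{t,\ell}\,\|\pi_t\|_\infty},$$
omitting hours with $\pi_t=0$.

**Proposition 4.** *If the spread never exceeds $S$, then $V_{\rm C}\le S\,V_{\rm R}$. If all hours of $\mathcal M$ have the same prices and activation distribution, and product $\ell$ attains the spread $S$, then*
$$\frac{S}{1+1/(Hq_\ell)}\ \le\ \Gamma(\mathcal M)\ \le\ S.$$

Thus, when a day contains many activations, individual bidding can be almost as costly as the information restriction itself. The next result treats short days and rare activations exactly, for a producer that earns only from one reserve product.

**Proposition 5.** *Let $L=1$, $\pi_t=(0,1)$ and $\mathbb E[\rho_{t,1}]=q\in(0,1)$ for all $t$.*

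*(i) If $H=1$ and $\rho_{1,1}$ has the quantile function $F^{-1}$, then $\Gamma(\mathcal M)=q\big/\int_{1-q}^1F^{-1}(u)\,{\rm d}u$.*

*(ii) If the activations are binary and $q\le1/H$, then $\displaystyle\Gamma(\mathcal M)=\frac{H-q}{1+(H-2)q}$.*

The value in (i) is the reciprocal of a conditional value-at-risk, and it equals $4/3$ for uniform activations. For $H=24$ and $q=1\%$, the value in (ii) is about $19.7$. Under the information restriction, both ratios would be $1$.

We say that activations follow a *merit order* if $\rho_{t,\ell}=\mathbb I\{\omega_t\ge\ell\}$ for a random depth $\omega_t$ that takes each value in $\{0,\dots,L\}$ with positive probability. A market with the three states down-regulation, no call and up-regulation has this form with $L=2$.

**Theorem 2.** *Fix $H$, and assume that activations follow a merit order.*

*(i) The supremum of $\Gamma(\mathcal M)$ over all markets with $L\ge1$ reserve products is $1+HL$.*

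*(ii) If the spread is at most $k^k$ for some $k\in\mathbb N$, then $\Gamma(\mathcal M)\le Hk$ for every $L$. As $S\to\infty$, the supremum of $\Gamma(\mathcal M)$ over all markets with spread at most $S$ is $(1+o(1))\,H\ln S/\ln\ln S$.*

## 5. Unbranched Cascades

Throughout this section, activations follow a merit order. For $H=L=1$, the cascade in the proof of Proposition 2 consists of two tributaries that feed one reservoir. By Theorem 2, this single confluence can make pooling worth almost a factor of $2$. We call a cascade *unbranched* if no reservoir other than the river has two incoming or two outgoing arcs. Such a cascade consists of any number of chains, which may contain pumps.

We first replace the $L+1$ products by one real-time price. Let $R_t$ be the smallest non-negative, non-decreasing concave function on $[0,\infty)$ with $R_t(q_{t,\ell})\ge\pi_{t,\ell}$ for all $\ell$. With $q_{t,L+1}=0$, define
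$$\lambda_{t,j}=\frac{R_t(q_{t,j})-R_t(q_{t,j+1})}{q_{t,j}-q_{t,j+1}},\qquad j=0,\dots,L.$$
These prices are non-negative and non-decreasing in $j$. Consider the single-market problem
$$V_{\rm RT}=\sup\Big\{\mathbb E\sum_t\lambda_{t,\omega_t}\sum_ah_{t,a}(f_{t,a})\ :\ f\in\mathcal W(\xi)\Big\},\tag{RT}$$
whose flows are non-anticipative as in (C). It involves neither bids nor random recourse.

**Proposition 6.** *We have $V_{\rm C}\le V_{\rm RT}$. Suppose that all prices vanish outside one fixed hour of the day, as is the case for $H=1$. Then $V_{\rm C}=V_{\rm RT}$, and if the cascade is unbranched, also $V_{\rm I}=V_{\rm RT}$.*

A higher price always raises the total output. In an unbranched cascade it raises the output of every plant, so that every plant can offer its own increments as reserves. Any branching can destroy this property.

**Theorem 3.** *Assume that activations follow a merit order.*

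*(i) Let $H=1$, and fix the graph of the cascade. Then $V_{\rm C}=V_{\rm I}$ for all choices of the remaining data if and only if the graph is unbranched.*

*(ii) For every $H$, unbranched cascades satisfy $V_{\rm C}\le H\,V_{\rm I}$. The constant is sharp already for two hydraulically separate plants.*

## References

Aasgård, E. K., S.-E. Fleten, M. Kaut, K. Midthun, G. A. Perez-Valdes. 2019. Hydropower bidding in a multi-market setting. *Energy Systems* **10** 543–565.

Archibald, T. W., C. S. Buchanan, L. C. Thomas, K. I. M. McKinnon. 2001. Controlling multi-reservoir systems. *European Journal of Operational Research* **129**(3).

Backhoff, J., M. Beiglböck, Y. Lin, A. Zalashko. 2017. Causal transport in discrete time and applications. *SIAM Journal on Optimization* **27**(4).

Bertsimas, D., V. Goyal, X. A. Sun. 2011. A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Mathematics of Operations Research* **36**(1).

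Gade, P. A. V., T. Skjøtskift, H. Bindner, J. Kazempour. 2023. Synergy among flexible demands: Forming a coalition to earn more from reserve market. arXiv:2311.04519.

Hartline, J. D., B. Lucier. 2010. Bayesian algorithmic mechanism design. *Proceedings of the 42nd ACM Symposium on Theory of Computing*.

Huh, W. T., G. Janakiraman. 2010. On the optimal policy structure in serial inventory systems with lost sales. *Operations Research* **58**(2).

Li, S., A. Shetty, K. Poolla, P. Varaiya. 2021. Optimal resource procurement and the price of causality. *IEEE Transactions on Automatic Control* **66**(8).

Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research* **6**(1).

Riddervold, H. O., E. K. Aasgård, L. Haukaas, M. Korpås. 2021. Internal hydro- and wind portfolio optimisation in real-time market operations. arXiv:2102.10098.

Schindler, K., N. Rujeerapaiboon, D. Kuhn, W. Wiesemann. 2021. A planner-trader decomposition for multi-market hydro scheduling. arXiv:2103.02806.

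Sioshansi, R. 2015. Optimized offers for cascaded hydroelectric generators in a market with centralized dispatch. *IEEE Transactions on Power Systems* **30**(2).

Topkis, D. M. 1998. *Supermodularity and Complementarity*. Princeton University Press.

## Appendix: Proofs

**Proof of Proposition 1.** Fix a feasible policy $(b,f)$ of (C). For each day, select a solution $(x,y)$ of (P) that attains $\gamma$ and depends on $\xi$ only through the prices of that day. Let $\rho'$ be an independent copy of the activation process. A prime on a decision means that it is evaluated at $\rho'$. We fix $\xi$ and write $\mathbb E_\rho$, $\mathbb E'$ and $\mathbb E'_t$ for integration over $\rho$, over $\rho'$ and over $\rho'_t$ alone.

*Step 1: Weights for one day.* Number the hours of the day $1,\dots,H$, and set
$$k_t=\max\{y'_t,\rho_t^\top x'_t\},\qquad \delta_t=1-\mathbb E_\rho k_t=1-\Phi_t(x'_t,y'_t)\ge0.$$
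Starting from $\mu_0=1$, define
$$\mu_t=k_t+\big(\mu_{t-1}-\mathbb E'_tk_t\big)\frac{\delta_t}{\mathbb E'_t\delta_t},$$
where the fraction is read as $1$ if its denominator vanishes. Then $\mu_t$ is a function of $(\rho_{[t]},\rho'_{[t]})$. We claim that
$$\mu_t\ge k_t,\qquad\mathbb E'_t\mu_t=\mu_{t-1},\qquad\mathbb E_\rho\mu_t=1.\tag{1}$$
By induction and (P1), we have $\mu_{t-1}\ge y'_{t-1}\ge\mathbb E'_tk_t$, which gives the first relation. The second holds by construction. For the third, note that the fraction does not depend on $\rho$, and that $\mathbb E_\rho[\mu_{t-1}-\mathbb E'_tk_t]=\mathbb E'_t\delta_t$ by induction. Hence $\mathbb E_\rho\mu_t=(1-\delta_t)+\delta_t$. This remains true if $\mathbb E'_t\delta_t=0$, because then $\delta_t=0$.

*Step 2: The individual policy.* Return to the full horizon. Let $M_t$ be the product of the final weights of all earlier days and the weight of hour $t$ on the current day, with $M_0=1$. By (1) and the independence of the days,
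$$M_t\ge M_{\Downarrow(t)}\,\rho_t^\top x'_t,\qquad \mathbb E'_tM_t=M_{t-1},\qquad\mathbb E_\rho M_t=1.$$
Define
$$\hat f_t=\mathbb E'[M_tf'_t],\qquad\hat b_{t,a}=\mathbb E'\big[M_{\Downarrow(t)}\,h_{t,a}(f'_{t,a})\,x'_t\big].$$
For hour $t$ of day $d$, the flow depends only on $(\xi_{[d]},\rho_{[t]})$ and the bid only on $(\xi_{[d]},\rho_{[\Downarrow(t)]})$.

We have $\hat f=\mathbb E'[M_Tf']$ with $M_T\ge0$ and $\mathbb E'M_T=1$. Thus $\hat f$ is an average of points of $\mathcal W(\xi)$ and lies in that set. Jensen's inequality gives
$$\rho_t^\top\hat b_{t,a}\le\mathbb E'\big[M_t\,h_{t,a}(f'_{t,a})\big]\le h_{t,a}(\hat f_{t,a}).$$
Hence $(\hat b,\hat f)$ is feasible in (I).

*Step 3: Revenue.* We have
$$\mathbb E_\rho\sum_a\pi_t^\top\hat b_{t,a}=\mathbb E'\Big[(\pi_t^\top x'_t)\sum_ah_{t,a}(f'_{t,a})\Big]\ge\mathbb E'\big[(\pi_t^\top x'_t)\,(\rho'_t)^\top b'_t\big]\ge\gamma\,\pi_t^\top\mathbb E'[b'_t].$$
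The last step uses (P3) and the independence of $b'_t$ from $(x'_t,\rho'_t)$, which holds because $b'_t$ depends only on the activations of earlier days. Summing over $t$ and averaging over $\xi$ proves the claim. $\square$

**Proof of Proposition 2.** Let $\mathcal B$ be the simplex of bids $(b_1,\dots,b_H)\ge0$ that vanish on products with price zero and satisfy $\sum_t\pi_t^\top b_t=1$. For given $x$, the largest $\gamma$ in (P3) is the minimum over $\mathcal B$ of $\sum_t\mathbb E[(\pi_t^\top x_t)\rho_t^\top b_t]$. The left-hand sides of (P3) range over a finite-dimensional convex set, and $\mathcal B$ is compact. The minimax theorem therefore yields $b\in\mathcal B$ such that
$$\sum_t\mathbb E\big[(\pi_t^\top x_t)\,\rho_t^\top b_t\big]\le\gamma^\star\quad\text{for all }(x,y)\text{ satisfying (P1) and (P2).}\tag{2}$$

*Step 1: The cascade.* Fix $\epsilon$ with $1/\epsilon\in\mathbb N$. Obtain $\hat\rho_t$ by rounding each component of $\rho_t$ up to a multiple of $\epsilon$. The reservoirs are the sequences $n=(r_1,\dots,r_t)$ of length $|n|=t\in\{0,\dots,H\}$ with $P(n)=\mathbb P[\hat\rho_{[t]}=n]>0$. They form a tree whose root is the empty sequence.

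Each $n=(r_1,\dots,r_t)$ with $t\ge1$ discharges into its parent. This arc has the efficiency $\eta_n=r_t^\top b_t$. Its turbine capacity is $1$ in the $t$-th hour of a day and $0$ otherwise. The root discharges into the river without a turbine.

The horizon has $N+1$ days. On days $d\le N$, the bounds are as follows.

- The root starts empty and must hold exactly $d$ units at the end of every hour of day $d$.
- A reservoir with $0<|n|<H$ has capacity $1$ and starts full. It must be full at the end of every hour except the $|n|$-th hour of a day.
- A leaf has capacity $(1+\epsilon)NP(n)$, starts full and may be emptied.

On day $N+1$, no turbine is available, and the only requirement is that the root finally holds all the initial water. This can be met by spilling if and only if no water has ever left the root.

*Step 2: Collective revenue.* On a day $d\le N$ at whose start every leaf holds at least one unit, bid $b$. In the $t$-th hour, release one unit from reservoir $\hat\rho_{[t]}$. This respects all bounds and permits the output $\hat\rho_t^\top b_t\ge\rho_t^\top b_t$. On any other day $d\le N$, bid nothing and spill a total of one unit from the leaves to the root in the first hour. By the law of large numbers, the policy bids on all $N$ days with probability tending to one. Hence $V_{\rm C}\ge(1-o(1))N$ as $N\to\infty$.

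*Step 3: Individual revenue.* Fix a feasible policy of (I) and a day $d\le N$. We claim that the arc leaving $n$ carries no flow after the $|n|$-th hour. For $|n|=1$, this holds because the root has no outflow and a constant level after the first hour. If the claim holds for a non-leaf $n$, then after hour $|n|+1$ this reservoir has no outflow and a constant level, and hence no inflow. The claim follows by induction.

Let $F_{d,n}$ be the total flow on the arc leaving $n$ during day $d$, and set $F_{d,n}=1$ for the root. By the claim, $F_{d,n}$ is known in hour $|n|$. The reservoir bounds imply
$$\sum_{c\text{ child of }n}F_{d,c}=F_{d,n},\qquad\sum_{d\le N}F_{d,n}\le(1+\epsilon)NP(n),$$
where the inequality passes from the leaves to all nodes by summation. The arc leaving $n$ can bid only for hour $t=|n|$, and only if $\eta_n>0$. We can thus write its bid as $\eta_nX_{d,n}$, where $X_{d,n}\ge0$ depends only on earlier days and $\rho_t^\top X_{d,n}\le F_{d,n}$.

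Now integrate out the earlier days, and average over $d\le N$, treating the activations of day $d$ as a common argument $\rho_{[H]}$. This gives constant vectors $X_n$ and functions $F_n$ of $\rho_{[|n|]}$ with
$$\sum_cF_c=F_n,\qquad F_n\ge\rho_{|n|}^\top X_n,\qquad\mathbb E[F_n]\le(1+\epsilon)P(n).$$
Let $Y_n$ be the essential infimum of $F_n$. For $|n|=t-1$, we have $F_n\ge\sum_c\max\{Y_c,\rho_t^\top X_c\}$. The two sides are independent, and $\mathbf 1$ lies in the support of $\rho_t$. Therefore
$$Y_n\ge\sum_c\max\{Y_c,\mathbf 1^\top X_c\}.$$
Moreover, $\Phi_t(X_c,Y_c)\le\mathbb E[F_c]\le(1+\epsilon)P(c)$ for every child $c$. These two inequalities show that
$$(x_t,y_t)=\frac{(X_n,Y_n)}{(1+\epsilon)P(n)}\quad\text{on the event }\{\hat\rho_{[t]}=n\}$$
satisfies (P1) and (P2). By (2) and $\mathbb E[\mathbf 1^\top x_t]\le1$, the expected revenue of the policy is
$$N\sum_{|n|\ge1}\eta_n\pi_{|n|}^\top X_n=(1+\epsilon)N\sum_t\mathbb E\big[(\pi_t^\top x_t)\hat\rho_t^\top b_t\big]\le(1+\epsilon)N\Big(\gamma^\star+\epsilon\sum_t\|\pi_t\|_\infty\|b_t\|_1\Big).$$
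Letting $N\to\infty$ and then $\epsilon\to0$ bounds $V_{\rm I}/V_{\rm C}$ from above by $\gamma^\star+o(1)$. Proposition 1 supplies the matching lower bound. $\square$

**Proof of Theorem 1.** Proposition 1 gives $\Gamma(\mathcal M)\le1/\gamma^\star$, and Proposition 2 gives the reverse inequality. $\square$

**Proof of Proposition 3.** Let $\delta=\epsilon/H$ and $\mathcal G=\{0,\delta,\dots,1\}$. Given a feasible $(x,y,\gamma)$, set $\tilde x_t=(1-\epsilon)x_t$. Obtain $\tilde y_t$ by rounding $(1-\epsilon)y_t+(H-t)\delta$ up to a multiple of $\delta$. Then $\tilde y_0=1$, and for every $r\ge0$,
$$\max\{\tilde y_t,r^\top\tilde x_t\}\le(1-\epsilon)\max\{y_t,r^\top x_t\}+(H-t+1)\delta.$$
Hence $(\tilde x,\tilde y,(1-\epsilon)\gamma)$ is feasible in (P), and $\tilde y_t\in\mathcal G$.

For $y,y'\in\mathcal G$ and $r$ in the support of $\rho_t$, introduce variables $m_t(y,r,y')\ge0$ and $X_t(y,r,y')\in\mathbb R^{L+1}_+$. Let $\nu_0$ be the unit mass at $1$, and let $\nu_t(y')=\sum_{y,r}m_t(y,r,y')$. Suppressing arguments, maximize $\gamma$ subject to
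$$\sum_{y'}m_t=\nu_{t-1}(y)\,\mathbb P[\rho_t=r],\qquad\sum_{r,y'}\max\{y'm_t,\mathbf 1^\top X_t\}\le y\,\nu_{t-1}(y),$$
$$\Phi_t(X_t,y'm_t)\le m_t,\qquad\sum_{y,r,y'}(\pi_t^\top X_t)\,r\ge\gamma\pi_t$$
for all free indices. This is a linear program of the stated size.

Let $m_t$ be the probability of the event $\{\tilde y_{t-1}=y,\rho_t=r,\tilde y_t=y'\}$, and let $X_t$ be the integral of $\tilde x_t$ over it. This choice is feasible by Jensen's inequality, so the optimal value is at least $(1-\epsilon)\gamma^\star$.

Conversely, take any feasible solution, and note that $m_t=0$ implies $X_t=0$. Given $y_{t-1}=y$ and $\rho_t=r$, draw $y_t=y'$ with probability proportional to $m_t(y,r,y')$, and set $x_t=X_t/m_t$. This randomized policy satisfies (P2), (P3) and, conditionally on its entire past, (P1). By Jensen's inequality, the conditional expectations of $(x_t,y_t)$ given $\rho_{[t]}$ are feasible in (P) with the same $\gamma$. $\square$

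The next three proofs use a consequence of (P1) and (P2). Put $z_t=\max\{y_t,\mathbf 1^\top x_t\}$. Then $\mathbb E[z_t]\le\mathbb E[y_{t-1}]$ and $z_t\le1+(z_t-y_t)$, where $z_t-y_t\ge0$. Therefore
$$\mathbb E[\rho_{t,\ell}\,\mathbf 1^\top x_t]\le q_{t,\ell}+\mathbb E[y_{t-1}-y_t].\tag{3}$$

**Proof of Proposition 4.** Let $(b,f)$ be feasible in (C). The flows $\bar f=\mathbb E[f\mid\xi]$ are non-anticipative and lie in $\mathcal W(\xi)$. By Jensen's inequality and the definition of the spread,
$$\|\pi_t\|_\infty\sum_ah_{t,a}(\bar f_{t,a})\ge\|\pi_t\|_\infty\,q_t^\top\mathbb E[b_t\mid\xi]\ge\pi_t^\top\mathbb E[b_t\mid\xi]/S.$$
Thus $V_{\rm C}\le SV_{\rm R}\le SV_{\rm I}$.

For identical hours, (P3) and (3) give $\gamma\pi_\ell\le\|\pi\|_\infty(q_\ell+\mathbb E[y_{t-1}-y_t])$. Averaging over $t$ yields $\gamma^\star\le(1+1/(Hq_\ell))/S$, and Theorem 1 completes the proof. $\square$

**Proof of Proposition 5.** The spot component of $x_t$ earns nothing, so we set it to zero and treat $x_t$ and $\rho_t$ as scalars.

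(i) We may take $y_1=0$. Then (P) maximizes $\mathbb E[x_1\rho_1]$ subject to $\mathbb E[x_1]\le1$ and $0\le x_1\le1/q$. It is optimal to put the weight $1/q$ on the upper $q$-tail of $\rho_1$. Hence $\gamma^\star=q^{-1}\int_{1-q}^1F^{-1}(u)\,{\rm d}u$.

(ii) Constraint (P2) reads $qz_t+(1-q)y_t\le1$, or $z_t\le1+(1-q)(z_t-y_t)$. Thus
$$\gamma\le q+(1-q)\,\mathbb E[y_{t-1}-y_t]\quad(t<H),\qquad(1-q)\gamma\le(1-q)\,\mathbb E[y_{H-1}].$$
Summing these inequalities gives $\gamma\le\bar\gamma:=(1+(H-2)q)/(H-q)$.

To attain $\bar\gamma$, put $\beta_t=1-(1-q)^{H-t}$ and $\Delta=(1-q)/(H-q)=(\bar\gamma-q)/(1-q)$. We construct a solution in which every hour $t$ starts with
$$\beta_{t-1}\le y_{t-1}\le1,\qquad\mathbb E[y_{t-1}]=\bar\gamma+(H-t)\Delta.$$
These conditions hold for $t=1$. Given that they hold for $t$, consider the random interval $[q,\ y_{t-1}-(1-q)\beta_t]$. It is non-empty because $q+(1-q)\beta_t=\beta_{t-1}$. Its lower endpoint is at most $\bar\gamma$. The mean of its upper endpoint is at least $\bar\gamma$, because $\beta_t\le(H-t)q$ and $q(1-q)\le\Delta$. The interval therefore contains a function $o_t$ of $\rho_{[t-1]}$ with mean $\bar\gamma$. Set
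$$(x_t,y_t)=\Big(\frac{o_t}{q},\ \frac{1-o_t}{1-q}\Big)\ \text{ if }\rho_t=1,\qquad(x_t,y_t)=\Big(0,\ \frac{y_{t-1}-o_t}{1-q}\Big)\ \text{ if }\rho_t=0.$$
In both cases $\beta_t\le y_t\le1$, and in the first case $x_t\ge1$. Substitution verifies (P1), (P2) and $\mathbb E[x_t\rho_t]=\bar\gamma$. Finally, $\mathbb E[y_t]=\mathbb E[y_{t-1}]-\Delta$, which completes the induction. Both claims now follow from Theorem 1. $\square$

**Proof of Theorem 2.** *Upper bounds.* Suppose that a non-negative function $x_t$ of $\rho_t$ satisfies
$$\mathbb E[\mathbf 1^\top x_t]\le1,\qquad q_t^\top x_t\le1.\tag{4}$$
It extends to a solution of (P1) and (P2) if we set $x_\tau=0$ for $\tau\ne t$ and $y_\tau=\mathbb I\{\tau<t\}$.

For each hour $t$ and each $\ell\ge1$, the choice $x_t=\mathbf e_\ell\,\rho_{t,\ell}/q_{t,\ell}$ satisfies (4) and meets row $(t,\ell)$ of (P3) with $\gamma=1$. The solution with $x_t=\mathbf e_0$ and $y_t=1$ for all $t$ does the same for all rows $(t,0)$. Averaging these $1+HL$ solutions gives $\gamma^\star\ge1/(1+HL)$.

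Now let the spread be at most $k^k$. Fix an hour with non-zero prices, drop its index, and put $m_\ell=\pi_\ell/q_\ell$. Group the products according to which of the intervals $[0,k],(k,k^2],\dots,(k^{k-1},k^k]$ contains $m_\ell/\|\pi\|_\infty$. As the *leader* of the first group, take a product with the highest price overall. As the leader of any other non-empty group, take its member with the highest price. There are at most $k$ leaders, and the leader $\ell$ of any product $j$ satisfies $\pi_\ell\ge\pi_j$ and $m_\ell\ge m_j/k$.

Write $\rho_j=\mathbb I\{U\le q_j\}$ with $U$ uniform on $[0,1]$. Among the leaders with $U\le q_\ell/k$, select one with the largest $m_\ell$, and set $x=\mathbf e_\ell/q_\ell$. Set $x=0$ if there is none. Then (4) holds, and for a product $j$ with leader $\ell$,
$$\mathbb E[(\pi^\top x)\rho_j]\ge m_\ell\min\{q_\ell/k,\ q_j\}\ge\pi_j/k.$$
These properties persist if $x$ is replaced by $\mathbb E[x\mid\rho]$. Averaging over the hours gives $\gamma^\star\ge1/(Hk)$.

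*Lower bounds.* Fix $\epsilon\in(0,1)$, and let $K=HL/\epsilon$. In every hour, set $\pi_\ell=\epsilon^\ell$ and $q_\ell=(\epsilon/K)^\ell$. This market has spread $K^L$.

For $\ell\ge i$ we have $\pi_\ell/\pi_i\le1$, and for $\ell<i$ we have $\pi_\ell/\pi_i\le q_\ell/(Kq_i)$. As $q^\top x_t\le1$, every feasible solution of (P) satisfies, on the event $\{\omega_t=i\}$,
$$(1-\epsilon)\sum_{j=0}^L\frac{\rho_{t,j}}{\pi_j}\,\pi^\top x_t\le\frac{\pi^\top x_t}{\pi_i}\le\mathbf 1^\top x_t+\frac{\mathbb I\{i\ge1\}}{Kq_i}.$$
Divide row $(t,j)$ of (P3) by $\pi_j$, and sum over all rows with $j\ge1$ together with row $(H,0)$. Using $\mathbb P[\omega_t=i]\le q_i$, then (3) and $\mathbb E[\mathbf 1^\top x_H]\le\mathbb E[y_{H-1}]$, we obtain
$$(1-\epsilon)(1+HL)\gamma\le\sum_{t<H}\mathbb E[\rho_{t,1}\mathbf 1^\top x_t]+\mathbb E[\mathbf 1^\top x_H]+\frac{HL}{K}\le1+Hq_1+\epsilon\le1+2\epsilon.$$
By Theorem 1, letting $\epsilon\to0$ proves (i).

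For (ii), take the largest $L$ with $(HL/\epsilon)^L\le S$ in the lower bound, and the smallest $k$ with $k^k\ge S$ in the upper bound. For fixed $H$ and $\epsilon$, both numbers equal $(1+o(1))\ln S/\ln\ln S$. Since $\epsilon$ is arbitrary, the claim follows. $\square$

**Proof of Proposition 6.** Since $R_t(0)=0$, the definition of the real-time prices gives
$$\mathbb E[\lambda_{t,\omega_t}\rho_{t,\ell}\mid\xi]=R_t(q_{t,\ell})\ge\pi_{t,\ell}.\tag{5}$$
The bid $b_t$ is chosen before $\omega_t$ is revealed. Every feasible policy of (C) therefore satisfies
$$\mathbb E[\pi_t^\top b_t]\le\mathbb E[\lambda_{t,\omega_t}\rho_t^\top b_t]\le\mathbb E\Big[\lambda_{t,\omega_t}\sum_ah_{t,a}(f_{t,a})\Big],$$
and so $V_{\rm C}\le V_{\rm RT}$. By minimality, $R_t$ is constant on $[1,\infty)$ and has kinks only where it touches a price. With $\lambda_{t,-1}=0$, inequality (5) is thus tight whenever $\lambda_{t,\ell}>\lambda_{t,\ell-1}$.

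We solve (RT) by dynamic programming in the cumulative flows $c_t=f_1+\dots+f_t$, suppressing the dependence on the observed history of $\xi$. Let $\mathcal C_t$ be the set of cumulative flows that respect the reservoir bounds in hour $t$. Set $J_t=-\infty$ outside $\mathcal C_t$ and $J_T=0$ on $\mathcal C_T$. For $c\in\mathcal C_{t-1}$, set
$$J_{t-1}(c)=\mathbb E\Big[\max_{c'\ge c-\overline p_t}G_t(\lambda_{t,\omega_t},c,c')\Big],\qquad G_t(\lambda,c,c')=\lambda\sum_ah_{t,a}(c'_a-c_a)+J_t(c'),$$
where the expectation is conditional on the history of $\xi$ known in hour $t-1$. These functions are polyhedral, so finite maxima are attained. Any selection of maximizers that depends only on $\lambda$, $c$ and the history of $\xi$ is optimal in (RT).

Now assume that the prices vanish outside one hour of the day, and let $t$ be such an hour. In the other hours $\lambda=0$, so $c_{t-1}$ is known when the bids are placed. Let $E_j$ be the value of $\sum_ah_{t,a}(f_{t,a})$ selected at the price $\lambda_{t,j}$, except that $E_j=0$ if $\lambda_{t,j}=0$. Adding the optimality inequalities for two different prices shows that $E_j$ is non-decreasing in $j$.

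The bids $b_{t,\ell}=E_\ell-E_{\ell-1}$ are therefore non-negative. They require the output $E_{\omega_t}$, which is available. They are positive only where (5) is tight, so $\mathbb E[\pi_t^\top b_t]=\mathbb E[\lambda_{t,\omega_t}E_{\omega_t}]$. Hence $V_{\rm C}=V_{\rm RT}$.

Finally, let the cascade be unbranched. Each reservoir bound then restricts one coordinate of $c$ or a difference of two coordinates, so $\mathcal C_t$ is a sublattice. The set $\{(c,c'):c'\ge c-\overline p_t\}$ is a sublattice as well. A concave function of $c'_a-c_a$ is supermodular in $(c_a,c'_a)$, and supermodularity is preserved by non-negative sums and by partial maximization over a sublattice (Topkis 1998, Chapter 2). By backward induction, all $J_t$ and $G_t(\lambda,\cdot,\cdot)$ are supermodular.

For each $\lambda$ and $c$, the maximizers thus form a compact sublattice, and we select its greatest element. Let $c'$ and $c''$ be the selections for $\lambda'<\lambda''$, and suppress $t$ and $c$. As each $h_{t,a}$ is non-decreasing,
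$$G(\lambda'',c'\vee c'')-G(\lambda'',c'')\ge G(\lambda',c'\vee c'')-G(\lambda',c'')\ge G(\lambda',c')-G(\lambda',c'\wedge c'')\ge0.$$
So $c'\vee c''$ is optimal for $\lambda''$, which implies $c'\le c''$. Every single $h_{t,a}(f_{t,a})$ is therefore non-decreasing in the price. The above construction of bids now applies to each arc separately and gives $V_{\rm I}=V_{\rm RT}$. $\square$

**Proof of Theorem 3.** (i) Sufficiency follows from Proposition 6. For necessity, let $T=2$, $L=1$, $q_{t,1}=1/2$ and $\pi_t=(4,3)$. There are no pumps or inflows, and all reservoirs other than the river have the bounds $[0,1]$. The turbines named below have capacity $1$, and no others are available.

An arc with first-hour outputs $E^0$ and $E^1$ in the states $\omega_1=0$ and $\omega_1=1$ contributes $4E^0+3(E^1-E^0)=E^0+3E^1$ to the revenue. Each unit of output that remains available for the second hour in one of the two states adds $2$ in expectation. We write $u_i^j$ for the water turbined on arc $a_i$ in the first hour in state $j$. Individual bidding requires $u_i^0\le u_i^1$.

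*Case 1: Some reservoir $r$ has two outlets $a_1=(r,r_1)$ and $a_2=(r,r_2)$.* By acyclicity, we may assume that no path leads from $r_2$ to $r_1$. Then $r_1$ is not the river and has an outlet $a_3$. Place one unit of water in $r$ and none elsewhere. In hour 1, the arcs $a_1$ and $a_2$ have efficiencies $1$ and $2$. In hour 2, the arc $a_3$ has efficiency $1$.

We have $u_1^j+u_2^j\le1$, and at most $1-u_2^j$ units can pass $a_3$. The revenue is thus at most $4+u_1^0+3u_1^1+4u_2^1$, which gives $V_{\rm I}\le8$. The collective bid $(1,1)$ with $u_1^0=u_2^1=1$ leads to a total revenue of $9$.

*Case 2: All outlets are unique, and a reservoir $r$ other than the river has two inlets $a_1=(r_1,r)$ and $a_2=(r_2,r)$.* Let $a_3$ be the outlet of $r$. Place one unit in each of $r_1$ and $r_2$, neither of which is downstream of the other. In hour 1, the arcs $a_1,a_2,a_3$ have efficiencies $1,2,4$. In hour 2, the arcs $a_1,a_2$ have efficiencies $2,3$.

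Let $f_i^j\ge u_i^j$ be the first-hour flows. Then $u_3^j\le\min\{1,f_1^j+f_2^j\}$, and the second-hour output is at most $5-2f_1^j-3f_2^j$. State $0$ therefore contributes at most $10+u_1^0$, and state $1$ at most $22-u_1^1$. Hence $V_{\rm I}\le32$. The collective bid $(5,1)$, served from $r_1$ in state $0$ and from $r_2$ in state $1$, leads to a total revenue of $33$.

(ii) Let the superscript $i$ refer to the instance in which all prices outside the $i$-th hour of each day are set to zero. By Proposition 6,
$$V_{\rm C}\le\sum_{i=1}^HV_{\rm C}^i=\sum_{i=1}^HV_{\rm I}^i\le H\,V_{\rm I}.$$

For sharpness, let $L=1$, $\pi_t=(0,1)$ and $q_{t,1}=q$. Take two separate plants with unit efficiency and unit turbine capacity. The first has a reservoir of capacity $1$, starts empty, receives one unit in the first hour of each day, and must be empty at the end of each day. The second starts with $H+Dq^{3/2}$ units and has no inflow.

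Under individual bidding, the first plant earns at most $1$ per day, because all of its bids may be activated. The second earns at most its initial stock divided by $q$. Thus $V_{\rm I}\le D+H/q+D\sqrt q$.

The collective bidder offers one unit in every hour, as long as the second plant starts the day with at least $H$ units. It serves the first activation of each day from the first plant and all others from the second. The expected number of activations beyond the first is at most $H^2q^2$ per day. By Markov's inequality, the bidder ever stops with probability at most $H^2\sqrt q$. Hence $V_{\rm C}\ge DH(1-H^2\sqrt q)$. Letting $D\to\infty$ and then $q\to0$ shows that $V_{\rm C}/V_{\rm I}$ approaches $H$. $\square$
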